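# Exact rates, limit laws and confidence regions for Extreme Partial Least-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extreme-PLS estimates the index of a heavy-tailed inverse regression model. Its known central limit theorem describes the length of the estimated vector and gives a zero limit for its direction. We obtain the exact rate and a non-degenerate limit law of the direction, for every tail-index $\gamma>0$ and every link exponent $c>0$. We assume that the standardized noise has a conditional limit with finite variance, that its scale has exponent in $[0,c)$, and that its conditional mean satisfies a bias condition. The limit is Gaussian, stable, a Gaussian scale mixture, or a ratio of dependent stable variables. Under a non-degeneracy condition, one subsampling procedure gives asymptotically exact confidence regions in all four regimes. With no new assumption on the noise, we also extend the original theorem from $2\gamma(c+1)<1$ to $\gamma(c+1)<1$, under a threshold condition that cannot be weakened. In the Gaussian regime, we treat the multi-index procedure with distinct link exponents and distinct prescribed thresholds.

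*Keywords:* Extreme-value analysis, Dimension reduction, Partial Least Squares, Stable laws, Subsampling.

*2020 MSC:* 62G32, 62E20, 62H25, 62G15.

## 1. Introduction

In many regression problems, the quantities of interest are the largest values of a response $Y$ and their dependence on a vector $X$ of $p$ covariates. Few observations are informative, so $X$ has to be summarized by a small number of linear combinations. Partial least squares [18] and sliced inverse regression [14] do this for the bulk of the distribution. Counterparts for the tail rely on tail conditional independence [8], on tail single-index quantile regression [19], or on inverse moments [1].

Extreme-PLS (EPLS), due to Bousebata, Enjolras and Girard [6], maximizes the covariance between a projection of $X$ and $Y$ above a threshold $y_n$. It is analysed under the model $X=g(Y)\beta+\varepsilon$, where $Y$ has tail-index $\gamma$ and $g$ is regularly varying with exponent $c$. Write $\hat v(y_n)$ for the EPLS vector, $v(y_n)$ for its population version and $k_n$ for the expected number of exceedances. Theorem 1 of [6] states that, if $2\gamma(c+1)<1$ and $y_n$ is high enough,
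$$\sqrt{k_n}\left(\frac{\hat v(y_n)}{\|v(y_n)\|}-\beta\right)\xrightarrow{d}\xi\beta ,$$
where $\xi$ is a real Gaussian variable. The limit is collinear with $\beta$, so it carries no information on the fluctuations of the direction $\hat\beta=\hat v(y_n)/\|\hat v(y_n)\|$.

This was made explicit in [2, Proposition 2], where it is shown that $\sqrt{k_n}(\hat\beta-\beta)\to0$ in probability and noted that the exact rate is not available. For weighted variants with functional covariates, [9] proves the upper bound $O_P(1/\{g(y_n)(k_n/n)^{1/q}\})$ under a moment condition of order $q$ on the noise. For mixing data with missing entries, [10] gives upper bounds and, along subsequences, a Gaussian limit with unidentified covariance at a rate at most $\sqrt{k_n}$. To our knowledge, no non-degenerate limit law or confidence region has been established for $\hat\beta$, and the multi-index procedure of [6] has no theoretical guarantee. The restriction $2\gamma(c+1)<1$ also matters in practice: the data analysed in [2] have an estimated tail-index of $0.72$.

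We first extend the theorem of [6] to $\gamma(c+1)<1$ and find the weakest threshold condition under which it holds for every admissible noise (Theorem 1). Our main result, Theorem 2, gives the exact rate and limit law of $\hat\beta$ for all $\gamma>0$ and $c>0$. It replaces the moment condition on the noise by a conditional limit assumption with finite variance and a bias condition. In the same framework, Theorem 3 gives confidence regions that require no knowledge of the regime, and Theorem 4 treats several directions in the Gaussian regime.

Several ingredients are borrowed. Gaussian and stable limits for sums of extremes go back to [7], and the series representation of stable laws to [13]. Non-standard limits for linear regression with heavy-tailed regressors are studied in [12]. Our noise assumption is in the spirit of [11], and we exploit it by a coupling argument as in [4]. Subsampling is due to [15], and was applied to self-normalized heavy-tailed sums in [16].

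Section 2 presents the model, and Section 3 the limit theorems. Confidence regions are built in Section 4 and several directions are considered in Section 5. Section 6 works out two examples, Section 7 lists some limitations, and the Appendix contains the proofs.

## 2. Single-index EPLS: Model and assumptions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with $p\ge2$ fixed.

(M$_1$) $X=g(Y)\beta+\varepsilon$, where $\beta\in\mathbb R^p$ is a unit vector and $\varepsilon$ may depend on $Y$.

We write $h\in RV_a$ if $h$ is measurable, eventually positive, and $h(ty)/h(y)\to t^a$ as $y\to\infty$ for all $t>0$. Let $F$ be the distribution function of $Y$, $\bar F=1-F$, $U(t)=F^{\leftarrow}(1-1/t)$ and $u_n=U(n)$.

(A$_1$) $F$ is continuous and $\bar F\in RV_{-1/\gamma}$ with $\gamma>0$.

(A$_2$) $g\in RV_c$ with $c>0$.

(A$_3$) $\mathbb E\|\varepsilon\|^q<\infty$ for some $q>1/(\gamma c)$.

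These are the assumptions of [6], except that (A$_1$) requires neither a density nor $\gamma<1$. Condition (A$_3$) only bounds the noise, and even allows $\varepsilon=0$, so it cannot determine an exact rate. To study the direction, we use the following condition instead.

(A$_4$) $\mu(y)=\mathbb E(\varepsilon\mid Y=y)$ exists for large $y$. There are $\sigma\in RV_\kappa$, with $0\le\kappa<c$, and a square-integrable random vector $Z$ such that, as $y\to\infty$, the law of $(\varepsilon-\mu(y))/\sigma(y)$ given $Y=y$ converges weakly to that of $Z$, and the second moment of its norm converges to $\mathbb E\|Z\|^2$.

The vector $Z$ is centered, and we denote its covariance matrix by $\Sigma$. The noise may be asymmetric and heteroscedastic, and its conditional mean may be unbounded. Only the oscillation of this mean matters:
$$\omega(y)=\sup\left\{\frac{\|\mu(s')-\mu(s)\|}{\sigma(s)}:\ y/2\le s\le s'\le 2s\right\}.$$

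Let $Y_{(1)}>\dots>Y_{(n)}$ be the ordered responses, with concomitants $X_{(i)}$ and $\varepsilon_{(i)}$. The estimator uses the $\hat k$ largest responses.

(A$_5$) $\hat k$ is a function of $Y_{(1)},\dots,Y_{(n)}$ and $\hat k/k_n\to1$ in probability, where $k_n\to\infty$ and $k_n/n\to0$.

This covers a deterministic threshold $y_n$, with $k_n=n\bar F(y_n)$ and $U(n/k_n)\sim y_n$. It also covers the random threshold $Y_{(k_n)}$. Whenever no deterministic threshold is specified, we set $y_n=U(n/k_n)$.

Let $\bar Y$, $\bar X$ and $\bar\varepsilon$ be averages over $i\le\hat k$, and put $w_i=(Y_{(i)}-\bar Y)\mathbb 1_{\{i\le\hat k\}}$. The EPLS vector of [6] is $\hat v=\hat kV_n/n^2$, where
$$V_n=\sum_iw_iX_{(i)}=D_n\beta+E_n,\qquad D_n=\sum_iw_ig(Y_{(i)}),\qquad E_n=\sum_iw_i\varepsilon_{(i)}. \tag{1}$$
Its population version is $v(y)=\bar F(y)^2\operatorname{cov}(X,Y\mid Y\ge y)$. Set $\hat\beta=V_n/\|V_n\|$ and $P=\mathrm{Id}-\beta\beta^t$. If $D_n>0$ and $E_n/D_n$ is small, a Taylor expansion gives
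$$\hat\beta-\beta=PE_n/D_n+O(\|E_n/D_n\|^2). \tag{2}$$
The theorem of [6] describes the fluctuations of $D_n$, whereas the direction is governed by the ratio $PE_n/D_n$. The denominator and numerator are controlled respectively by
$$\theta_g=\gamma(c+1)\qquad\text{and}\qquad\theta_\sigma=\gamma(\kappa+1).$$
All normalizations are expressed through
$$I_n[h]=\int_1^{k_n}h(U(n/s))\,ds ,$$
where, for instance, $I_n[yg]$ refers to the function $y\mapsto yg(y)$.

## 3. Single-index EPLS: Limit distributions

We begin with the unnormalized vector. Let $\mathbb P(Y_*>t)=t^{-1/\gamma}$ for $t\ge1$. When $\theta_g<1$, put
$$\Psi=(Y_*-\mathbb EY_*)(Y_*^c-\mathbb EY_*^c),\qquad d(c)=\mathbb E\Psi=\frac{\gamma^2c}{(1-\gamma)(1-\gamma c)(1-\theta_g)}.$$
Let $\psi(x)=e^{\mathrm ix}-1-\mathrm ix$, and define a rate $\rho_n$ and a random variable $\xi$ as follows.

- If $\theta_g<1/2$, then $\rho_n=\sqrt{k_n}$ and $\xi\sim\mathcal N(0,3+\mathbb E(\Psi^2)/d(c)^2)$.
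- If $\theta_g=1/2$, then $\rho_n=k_ny_ng(y_n)/I_n[y^2g^2]^{1/2}$ and $\xi\sim\mathcal N(0,d(c)^{-2})$.
- If $1/2<\theta_g<1$, then $\rho_n=k_ny_ng(y_n)/(u_ng(u_n))$ and $\xi$ is the stable variable given by $\log\mathbb E e^{\mathrm ixd(c)\xi}=\int_0^\infty\psi(xs^{-\theta_g})\,ds$.

**Theorem 1.** *Assume (M$_1$), (A$_1$), (A$_2$), (A$_3$) and $\theta_g<1$. Let $y_n\to\infty$ be a deterministic threshold with $k_n=n\bar F(y_n)\to\infty$, and put $\delta_n=1/(g(y_n)\bar F(y_n)^{1/q})$.*

*(i) If $\rho_n\delta_n=O(1)$, then*
$$\rho_n\left(\frac{\hat v(y_n)}{\|v(y_n)\|}-\beta\right)\xrightarrow{d}\xi\beta .$$

*(ii) If $\rho_n\delta_n$ is unbounded, there is a noise with $\mathbb E\|\varepsilon\|^q<\infty$ for which this sequence is not tight.*

Theorem 1 of [6] is the case $\theta_g<1/2$ and $\rho_n\delta_n\to0$, and our variance is another expression of its $\lambda(c,\gamma)$. The range of $\theta_g$ is essentially maximal, since $Yg(Y)$ has no tail expectation when $\theta_g>1$.

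We now turn to the direction. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and let $(Z_i)$ be independent copies of $Z$, independent of $(\Gamma_i)$. Define
$$r_n=\frac{I_n[yg]}{I_n[y^2\sigma^2]^{1/2}},\qquad S=\begin{cases}\dfrac{\gamma^2c}{(1-\gamma)(1-\gamma c)}&\text{if }\theta_g\le1,\\[3mm](\theta_g-1)\sum_{i\ge1}\Gamma_i^{-\theta_g}&\text{if }\theta_g>1.\end{cases}$$
If $\theta_\sigma>1/2$, let
$$W=\sqrt{2\theta_\sigma-1}\,\sum_{i\ge1}\Gamma_i^{-\theta_\sigma}Z_i .$$
This series converges almost surely because, given $(\Gamma_i)$, its terms are independent and centered with summable variances. If $\theta_\sigma\le1/2$, let $W\sim\mathcal N(0,\tau^2\Sigma)$ be independent of $(\Gamma_i)$. Here $\tau^2=1$ if $\theta_\sigma=1/2$, and
$$\tau^2=(1-2\theta_\sigma)\int_0^1\Big(s^{-\gamma}-\frac1{1-\gamma}\Big)^2s^{-2\gamma\kappa}\,ds\qquad\text{if }\theta_\sigma<1/2 .$$

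**Theorem 2.** *Assume (M$_1$), (A$_1$), (A$_2$), (A$_4$), (A$_5$) and $\sqrt{k_n}\,\omega(y_n)=O(1)$. Then $r_n\to\infty$ and*
$$r_n(\hat\beta-\beta-b_n)\xrightarrow{d}\frac{PW}{S},$$
*where $b_n=P\sum_iw_i\mu(Y_{(i)})/D_n$ satisfies $r_nb_n=O_P(\sqrt{k_n}\,\omega(y_n))$. In particular, if $\sqrt{k_n}\,\omega(y_n)\to0$, then*
$$r_n(\hat\beta-\beta)\xrightarrow{d}\frac{PW}{S}.$$
*Moreover, $x^tPW\ne0$ almost surely for every $x$ such that $x^tP\Sigma Px>0$.*

Thus, when the bias is negligible and $P\Sigma P\ne0$, the rate $r_n$ is exact. The table gives its order and the type of the limit.

| | $\theta_g<1$ | $\theta_g>1$ |
|---|---|---|
| $\theta_\sigma<1/2$ | $\sqrt{k_n}\,g(y_n)/\sigma(y_n)$; Gaussian | $u_ng(u_n)/(\sqrt{k_n}\,y_n\sigma(y_n))$; Gaussian scale mixture |
| $\theta_\sigma>1/2$ | $k_ny_ng(y_n)/(u_n\sigma(u_n))$; stable with index $1/\theta_\sigma$ | $g(u_n)/\sigma(u_n)$; ratio of dependent stable variables |

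The boundary cases $\theta_\sigma=1/2$ and $\theta_g=1$ belong to the first row and the first column respectively, with the rate modified by a factor $k_n^{o(1)}$.

For example, let $\sigma\equiv1$, $\gamma<1/2$ and $\gamma(c+1)<1$, a range of exponents containing that of [6]. If $\sqrt{k_n}\,\omega(y_n)\to0$, then
$$\sqrt{k_n}\,g(y_n)(\hat\beta-\beta)\xrightarrow{d}\mathcal N\left(0,\ \frac{(1-\gamma c)^2(1-\gamma(c+1))^2}{\gamma^2c^2(1-2\gamma)}\,P\Sigma P\right). \tag{3}$$
The rate exceeds $\sqrt{k_n}$ by the diverging factor $g(y_n)$.

The bias condition is void if $\mu$ is eventually constant. If $\omega(y)\to0$, it holds as soon as $k_n$ grows slowly enough. The bound on $b_n$ can be attained. Take $\theta_\sigma<1/2$, $\sigma(y)=y^\kappa$ and $\mu(y)=y^{a}\mu_*$, with $0<a<\kappa$ and $P\mu_*\neq0$. Then Lemma 3(i), applied to the link $y^a$, shows that $r_n\|b_n\|$ has exact order $\sqrt{k_n}\,\omega(y_n)$.

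## 4. Confidence regions

The rate, the limit law and the regime are all unknown in practice, but none of them needs to be estimated. Let $Q$ be a fixed matrix with $p$ columns, for instance the identity or a row selecting one coordinate. Take $k_n$ integer and $\hat k=k_n$. With $\hat P=\mathrm{Id}-\hat\beta\hat\beta^t$, define
$$\hat s_n^2=\frac1{\|V_n\|^2}\sum_iw_i^2\,\|Q\hat P(X_{(i)}-\bar X)\|^2,\qquad T_n=\frac{\|Q(\hat\beta-\beta)\|}{\hat s_n}.$$
For each subset $\mathcal I\subset\{1,\dots,n\}$ of size $m=m_n$, compute $\hat\beta_{\mathcal I}$ and $\hat s_{\mathcal I}$ from that subsample, using its $k_m$ largest responses. Let $\hat q_{1-\alpha}$ be the empirical quantile of order $1-\alpha$ of the ratios $\|Q(\hat\beta_{\mathcal I}-\hat\beta)\|/\hat s_{\mathcal I}$. Any convention may be used when a denominator vanishes.

**Theorem 3.** *Assume the conditions of Theorem 2, with $\sqrt{k_n}\,\omega(y_n)\to0$ and $\mathbb P(QPZ=0)=0$. Then $T_n$ converges in distribution to a variable $T$ with a continuous distribution function. If $m\to\infty$, $m/n\to0$ and $r_m/r_n\to0$, then for all $\alpha\in(0,1)$,*
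$$\mathbb P\big(\|Q(\hat\beta-\beta)\|\le\hat q_{1-\alpha}\hat s_n\big)\to1-\alpha\qquad\text{and}\qquad\hat q_{1-\alpha}\hat s_n=O_P(1/r_n).$$

By (7) below, $\log r_n$ has the same order as $\log n$. Hence every $m\to\infty$ with $\log m=o(\log n)$ is admissible, whatever the unknown parameters. If $k_n\sim n^a$ with $0<a<1$, so is $m\sim n^b$ for every $b\in(0,1)$.

When $\theta_\sigma\le1/2$, $\theta_g\le1$ and $Q$ has a single row, the proof shows that $T$ is the absolute value of a standard Gaussian variable. Resampling is then unnecessary.

## 5. Extension to several directions

Let $K<p$ be known, and consider the following model.

(M$_K$) $X=\sum_{l=1}^Kg_l(Y)\beta^{(l)}+\varepsilon$, with orthonormal vectors $\beta^{(l)}$ and $g_l\in RV_{c_l}$, where $c_1>\dots>c_K>0$.

At step $j$, the procedure of [6, Section 4] projects out the directions already found and computes an EPLS vector $\hat v^{(j)}$ at a new threshold. The vector $V_n$ is linear in the covariates. The procedure therefore amounts to Gram–Schmidt orthogonalization of the single-index vectors computed at the successive thresholds. In particular, reusing a threshold returns the zero vector.

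Fix distinct $t_1,\dots,t_K\in(0,1]$ and use the $\lfloor t_jk_n\rfloor$ largest responses at step $j$. Let $\hat\Pi$ and $\Pi$ be the orthogonal projectors onto the spans of the $\hat v^{(j)}$ and of the $\beta^{(l)}$ respectively.

**Theorem 4.** *Assume (M$_K$), (A$_1$) and (A$_4$) with $\kappa<c_K$, $\gamma(c_1+1)<1$ and $\theta_\sigma<1/2$. Let $k_n\to\infty$, $k_n/n\to0$ and $\sqrt{k_n}\,\omega(y_n)\to0$. Then $\cos^2(\hat v^{(j)},\beta^{(j)})\to1$ in probability for all $j\le K$, and*
$$\sqrt{k_n}\,\frac{g_K(y_n)}{\sigma(y_n)}\,(\hat\Pi-\Pi)\xrightarrow{d}L(\beta^{(K)})^t+\beta^{(K)}L^t,$$
*where $L\sim\mathcal N(0,\varsigma^2(\mathrm{Id}-\Pi)\Sigma(\mathrm{Id}-\Pi))$. Here the matrix $M$ with entries $M_{lj}=d(c_l)\,t_j^{1-\gamma(c_l+1)}$ is invertible, $x$ is the last column of $M^{-1}$, and*
$$\varsigma^2=\int_0^1\Big[\sum_{j=1}^Kx_j\Big(s^{-\gamma}-\frac{t_j^{-\gamma}}{1-\gamma}\Big)\mathbb 1_{\{s\le t_j\}}\Big]^2s^{-2\gamma\kappa}\,ds>0 .$$

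The directions are thus recovered in decreasing order of their exponents, and the weakest link sets the rate for the subspace.

## 6. Illustration on copula models

We check the assumptions on the designs simulated in [6], keeping the noise level fixed. There, $\gamma=1/5$, $U(t)$ is of order $t^{1/5}$, and $g(y)=y^c$ with $c\in\{1/4,1/2,1,3/2\}$. The noise coordinates are Gaussian and linked to $Y$ by a copula. We take them independent given $Y$. The value $c=3/2$ gives $\theta_g=1/2$, which is outside the theorem of [6] but within Theorems 1–3.

*Frank copula.* The copula density is continuously differentiable on $[0,1]^2$. Hence the conditional density of a coordinate differs from its limit by $O(\bar F(y))$ times the Gaussian density. Condition (A$_4$) holds with $\sigma\equiv1$, and $\omega(y)=O(\bar F(y))$. So (3) applies whenever $k_n=o(n^{2/3})$, at a rate of order $n^{c/5}k_n^{1/2-c/5}$.

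This rate can be brought arbitrarily close to $n^{1/3+c/15}$. On the same example, the rate guaranteed by [2, 6] stays below $n^{c/(2c+5)}$ and that of [9] below $n^{c/5}$. For $c=1$, the exponent improves from $1/7$ and $1/5$ to $2/5$.

*Gaussian copula.* Here $\varepsilon-\mu(Y)$ is independent of $Y$, and $\mu(y)$ is proportional to $\Phi^{-1}(F(y))$, where $\Phi$ is the standard Gaussian distribution function. Since $\Phi'(x)/(1-\Phi(x))\ge x$, we get $\omega(y)=O((\log y)^{-1/2})$. So (3) applies whenever $k_n=o(\log n)$, and the rate is still faster than $n^{c/5}$.

## 7. Discussion

Theorem 1 contains the original central limit theorem and needs no new assumption. Theorems 2–4 rely on (A$_4$), which neither implies nor follows from (A$_3$). They do not cover noise with infinite conditional variance, a growing dimension $p$, or thresholds selected from the covariates, such as the correlation criterion of [6]. The multi-index result is restricted to the Gaussian regime. All statements are asymptotic, and we have not assessed the finite-sample coverage of the confidence regions.

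## 8. Appendix: Proofs

### 8.1. Preliminary results

Write $k=k_n$. We use two facts on $\varphi\in RV_\theta$ [5, Theorems 1.2.1 and 1.5.6]. First, $\varphi(tx)/\varphi(x)\to t^\theta$ locally uniformly in $t>0$. Second, for every $\eta>0$ and all large $x$ and $x'$, Potter's bound holds:
$$\varphi(x')/\varphi(x)\le2\max\{(x'/x)^{\theta+\eta},(x'/x)^{\theta-\eta}\}.$$
In Lemmas 1 and 2, (A$_1$) and (A$_5$) hold, $h\in RV_a$ with $a\ge0$, $\theta=\gamma a$, and $\varphi=h\circ U\in RV_\theta$.

**Lemma 1.**

*(i) $I_n[h]/(kh(y_n))$ tends to $1/(1-\theta)$ if $\theta<1$, and to $\infty$ otherwise.*

*(ii) $I_n[h]/h(u_n)$ tends to $1/(\theta-1)$ if $\theta>1$, and to $\infty$ otherwise.*

*(iii) $I_n[h]=h(y_n)k^{\max(1,\theta)+o(1)}$ and $h(u_n)=h(y_n)k^{\theta+o(1)}$.*

**Proof.** Since $h(y_n)\sim\varphi(n/k)$, the ratios in (i) and (ii) are equivalent to
$$\int_{1/k}^1\frac{\varphi(n/(ks))}{\varphi(n/k)}\,ds\qquad\text{and}\qquad\int_1^k\frac{\varphi(n/s)}{\varphi(n)}\,ds .$$
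Both integrands tend to $s^{-\theta}$. The finite limits follow from Potter's bound and dominated convergence, and the infinite ones from Fatou's lemma. For (iii), note that $\varphi(n/s)/\varphi(n/k)$ lies between $\frac12(k/s)^{\theta-\eta}$ and $2(k/s)^{\theta+\eta}$ on $[1,k]$. Integrate, or take $s=1$, and let $\eta\to0$. □

The theorems concern distributions only, so we may use Rényi's representation $Y_{(i)}=U(\Gamma_{n+1}/\Gamma_i)$. Put $H_n[h]=\sum_{i\le\hat k}h(Y_{(i)})$. The limits in Lemmas 2 and 3 hold in probability.

**Lemma 2.** *One has $Y_{(\hat k)}/y_n\to1$. Moreover:*

*(i) If $\theta\le1$, then $H_n[h]/I_n[h]\to1$. If also $\theta>0$, then $\max_{i\le\hat k}h(Y_{(i)})/I_n[h]\to0$.*

*(ii) If $\theta>1$, then $\big(h(Y_{(i)})\mathbb 1_{\{i\le\hat k\}}/I_n[h]\big)_i\to\big((\theta-1)\Gamma_i^{-\theta}\big)_i$ in $\ell^1$.*

**Proof.** Almost surely, $\Gamma_i/i$ tends to $1$ and stays in a compact subset of $(0,\infty)$. Local uniform convergence then gives, almost surely,
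$$h(Y_{(i)})=\varphi(n/s)(s/\Gamma_i)^\theta(1+o(1)),\quad\text{uniformly in }i\le2k\text{ and }s\in[i,i+1]. \tag{4}$$
Taking $h(y)=y$ proves the first claim.

(i) Given $\eta>0$, there is an almost surely finite $i_0$ such that $|(s/\Gamma_i)^\theta-1|\le\eta$ for all $i>i_0$ and $s\in[i,i+1]$. For $i_0<i\le2k$, the ratio of $h(Y_{(i)})$ to $\int_i^{i+1}\varphi(n/s)ds$ is therefore eventually within $2\eta$ of $1$. The first $i_0$ terms contribute $O(\varphi(n))$ to both the sum and the integral, which is $o(I_n[h])$ by Lemma 1(ii). The integral between $k$ and $\hat k+1$ is $o_P(kh(y_n))$, which is $o_P(I_n[h])$ by Lemma 1(i). Hence $H_n[h]/I_n[h]\to1$. If $\theta>0$, then (4) and Potter's bound show that the maximum is $O_P(\varphi(n))=o_P(I_n[h])$.

(ii) By (4), $h(Y_{(i)})/\varphi(n)\to\Gamma_i^{-\theta}$ for each $i$, and this ratio is $O(i^{-\theta+\eta})$ uniformly in $i\le2k$. The result follows from dominated convergence and Lemma 1(ii). □

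Write $g_i=g(Y_{(i)})$, $\sigma_i=\sigma(Y_{(i)})$ and $\bar g=H_n[g]/\hat k$. Define
$$J_n=I_n[y^2\sigma^2]^{1/2},\qquad a_{n,i}=\frac{w_i\sigma_i}{J_n},\qquad\pi_{n,i}=\frac{w_i(g_i-\bar g)}{D_n}.$$

**Lemma 3.** *Assume (A$_1$), (A$_2$) and (A$_5$), and let $\sigma\in RV_\kappa$ with $\kappa\ge0$.*

*(i) $D_n/I_n[yg]\to S$ and $\pi_n\to\pi$ in $\ell^2$. Here $\pi=0$ if $\theta_g\le1$, and $\pi_i=\Gamma_i^{-\theta_g}/\sum_j\Gamma_j^{-\theta_g}$ otherwise.*

*(ii) If $\theta_\sigma\le1/2$, then $\sum_ia_{n,i}^2\to\tau^2$ and $\max_i|a_{n,i}|\to0$. Otherwise $a_n\to a$ in $\ell^2$, where $a_i=\sqrt{2\theta_\sigma-1}\,\Gamma_i^{-\theta_\sigma}$.*

**Proof.** (i) We have $D_n=\sum_iw_i(g_i-\bar g)=H_n[yg]-H_n[y]H_n[g]/\hat k$.

If $\theta_g\le1$, then $\gamma<1$ and $\gamma c<1$. Lemmas 1(i) and 2(i) give
$$\frac{D_n}{I_n[yg]}\to1-\frac{1-\theta_g}{(1-\gamma)(1-\gamma c)}=S .$$
Also $\bar Y=O_P(y_n)$ and $\bar g=O_P(g(y_n))$. By Potter's bound, $|w_i(g_i-\bar g)|\le O_P(1)Y_{(i)}g_i$ uniformly in $i\le\hat k$. Therefore
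$$\|\pi_n\|_2^2\le O_P(1)\max_{i\le\hat k}(Y_{(i)}g_i)/I_n[yg]\to0 .$$

If $\theta_g>1$, the $\ell^1$ distance between $(w_i(g_i-\bar g))_{i\le\hat k}$ and $(Y_{(i)}g_i)_{i\le\hat k}$ is at most $3H_n[y]H_n[g]/\hat k$. This is $o_P(I_n[yg])$ by Lemma 1(iii), because $\max(1,\gamma)+\max(1,\gamma c)-1<\theta_g$. Lemma 2(ii) then gives both claims.

(ii) Suppose $\theta_\sigma\le1/2$, and expand
$$J_n^2\sum_ia_{n,i}^2=H_n[y^2\sigma^2]-2\bar YH_n[y\sigma^2]+\bar Y^2H_n[\sigma^2].$$
The exponents $\gamma$, $\gamma+2\gamma\kappa$ and $2\gamma\kappa$ are smaller than $1$. Lemmas 1(i) and 2(i) thus yield
$$\sum_ia_{n,i}^2\to1-(1-2\theta_\sigma)\left[\frac2{(1-\gamma)(1-\gamma-2\gamma\kappa)}-\frac1{(1-\gamma)^2(1-2\gamma\kappa)}\right]=\tau^2 .$$
Since $|w_i|\le O_P(1)Y_{(i)}$ uniformly in $i\le\hat k$, Lemma 2(i) also gives $\max_i|a_{n,i}|\to0$.

Suppose $\theta_\sigma>1/2$. Then $\bar Y^2H_n[\sigma^2]=o_P(J_n^2)$ by Lemma 1(iii), because $2\max(1,\gamma)-2+\max(1,2\gamma\kappa)<2\theta_\sigma$. So $w_i$ may be replaced by $Y_{(i)}\mathbb 1_{\{i\le\hat k\}}$. Apply Lemma 2(ii) to $y^2\sigma^2$ and use $(\sqrt x-\sqrt{x'})^2\le|x-x'|$. □

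The next lemma controls the conditional mean of the noise. Put
$$\mu_0=\mu(y_n/2),\qquad\Delta_i=\frac{\|\mu(Y_{(i)})-\mu_0\|}{\sigma_i},\qquad B_n=\sum_iw_i\mu(Y_{(i)}).$$

**Lemma 4.** *Under the assumptions of Theorem 2, $\sum_{i\le\hat k}\Delta_i^2=O_P(k\,\omega(y_n)^2)$ and $B_n/J_n=O_P(\sqrt k\,\omega(y_n))$.*

**Proof.** Let $s\ge s_0=y_n/2$. Chaining along the points $2^js_0\le s$ gives
$$\|\mu(s)-\mu_0\|\le\omega(y_n)\sum_{0\le j\le\log_2(s/s_0)}\sigma(2^js_0).$$
Since $\kappa\ge0$, Potter's bound shows that each term of the sum is at most $2\sigma(s)(s/s_0)^\eta$. Hence, with probability tending to one, $\Delta_i\le C\omega(y_n)(Y_{(i)}/y_n)^{2\eta}$ for all $i\le\hat k$, where $C$ is a constant. Choose $\eta<1/(4\gamma)$ and apply Lemmas 1(i) and 2(i) to $y^{4\eta}$. This proves the first claim.

Since $\sum_iw_i=0$, we have $\|B_n\|/J_n\le\sum_i|a_{n,i}|\Delta_i$. The second claim follows from the Cauchy–Schwarz inequality and Lemma 3(ii). □

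Weak convergence together with convergence of second moments is equivalent to convergence in the quadratic Wasserstein distance [17, Theorem 6.9]. Optimal couplings can be selected measurably in a parameter [17, Corollary 5.22]. Under (A$_4$), on an enlarged probability space, we can therefore write $\varepsilon=\mu(Y)+\sigma(Y)(Z+R)$ for large $Y$. Here $Z$ is independent of $Y$, $\mathbb E(R\mid Y)=0$, and $\mathbb E(\|R\|^2\mid Y=y)\to0$ as $y\to\infty$.

Concomitants are independent given the order statistics. We may thus assume that, on an event determined by $(\Gamma_i)$ whose probability tends to one,
$$\varepsilon_{(i)}=\mu(Y_{(i)})+\sigma_i(Z_i+R_{n,i}),\qquad i\le\hat k . \tag{5}$$
Given $(\Gamma_i)$, the pairs $(Z_i,R_{n,i})$ are independent and centered, and $\max_{i\le\hat k}\mathbb E(\|R_{n,i}\|^2\mid(\Gamma_j))\to0$ in probability.

**Lemma 5.** *Under the assumptions of Theorem 2, let $W_n=(E_n-B_n)/J_n$. Then $W_n=\sum_ia_{n,i}Z_i+o_P(1)$, and $W_n\to W$ in distribution, jointly with any fixed function of $(\Gamma_i)$. If $\theta_\sigma>1/2$, the convergence holds in probability.*

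**Proof.** Condition on $(\Gamma_i)$. The second moment of $\sum_ia_{n,i}R_{n,i}$ is $o_P(1)\|a_n\|_2^2$, which proves the expansion.

If $\theta_\sigma>1/2$, the second moment of $\sum_i(a_{n,i}-a_i)Z_i$ equals $\|a_n-a\|_2^2\,\mathbb E\|Z\|^2$, which is $o_P(1)$.

If $\theta_\sigma\le1/2$, Lindeberg's sum is at most
$$\|a_n\|_2^2\;\mathbb E\big(\|Z\|^2\mathbb 1_{\{\|Z\|\max_i|a_{n,i}|>\eta\}}\mid(\Gamma_j)\big)=o_P(1).$$
The conditional characteristic function of $\sum_ia_{n,i}Z_i$ therefore converges in probability to that of $\mathcal N(0,\tau^2\Sigma)$. This gives the joint convergence, with $W$ independent of $(\Gamma_i)$. □

### 8.2. Proofs of main results

**Proof of Theorem 1.** Write $\theta=\theta_g$. For $h\in\{1,y,g,yg\}$, set
$$\hat e[h]=\frac{H_n[h]}{kh(y_n)},\qquad e[h]=\mathbb E\hat e[h]=\frac{\mathbb E(h(Y)\mid Y\ge y_n)}{h(y_n)}.$$
For any $h\in RV_a$ with $\gamma a<1$, the last ratio tends to $1/(1-\gamma a)$, by the argument of Lemma 1(i). Put $\hat d_n=\hat e[1]\hat e[yg]-\hat e[y]\hat e[g]$ and $d_n=e[yg]-e[y]e[g]$, so that $d_n\to d(c)$.

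*Step 1: the noise.* Let $1/q+1/q'=1$. Since $1/q<\gamma c<1-\gamma$, we have $\gamma q'<1$. Dominated convergence gives $\mathbb E(\|\varepsilon\|^q\mathbb 1_{\{Y\ge y_n\}})\to0$, and hence $\sum_{i\le\hat k}\|\varepsilon_{(i)}\|^q=o_P(n)$. By Hölder's inequality and Lemma 2,
$$\|E_n\|\le o_P(n^{1/q})\,2H_n[y^{q'}]^{1/q'}=o_P(ky_ng(y_n)\delta_n).$$
In the same way, $\|\operatorname{cov}(\varepsilon,Y\mid Y\ge y_n)\|=o(y_ng(y_n)\delta_n)$. Also $\delta_n\to0$ by (A$_3$). Dividing $\hat v$ and $v$ by $(k/n)^2y_ng(y_n)$, we obtain
$$\frac{\hat v(y_n)}{\|v(y_n)\|}=\frac{\hat d_n\beta+\hat kE_n/(k^2y_ng(y_n))}{d_n+o(\delta_n)}=\frac{\hat d_n}{d_n}\,\beta+o_P(\delta_n). \tag{6}$$
For (i), it remains to prove that $\rho_n(\hat d_n-d_n)\to d(c)\xi$ in distribution.

*Step 2: $\theta<1/2$.* Given $Y\ge y_n$, the four variables $h(Y)/h(y_n)$ converge jointly to $(1,Y_*,Y_*^c,Y_*^{c+1})$. Their moments of order $2+\eta$ are bounded for some $\eta>0$. By Lyapunov's theorem, the vector $\sqrt k(\hat e[h]-e[h])_h$ is asymptotically Gaussian. Since $\bar F(y_n)\to0$, its limit covariance is the matrix of uncentered second moments of $(1,Y_*,Y_*^c,Y_*^{c+1})$. The delta method gives the variance
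$$\mathbb E\big(\mathbb EY_*^{c+1}+Y_*^{c+1}-Y_*\mathbb EY_*^c-Y_*^c\mathbb EY_*\big)^2=\mathbb E(\Psi+d(c))^2=\mathbb E(\Psi^2)+3d(c)^2 .$$

*Step 3: $\theta\ge1/2$.* By Lemma 1, $\rho_n=k^{1-\theta+o(1)}$ and $\rho_n=o(\sqrt k)$. We first show that $\hat e[h]-e[h]=o_P(1/\rho_n)$ for $h\in\{1,y,g\}$.

If $\theta=1/2$, these differences have variance $O(1/k)$. If $\theta>1/2$, choose $r\in(1/\theta,2]$ with $r\max(\gamma,\gamma c)<1$. For independent centered variables and $1\le r\le2$, one has $\mathbb E|\sum_i\zeta_i|^r\le2\sum_i\mathbb E|\zeta_i|^r$ [3]. The differences are therefore $O_P(k^{1/r-1})=o_P(1/\rho_n)$.

It remains to treat $\rho_n(\hat e[yg]-e[yg])$. This is the centered sum of $n$ independent copies of
$$\zeta=Yg(Y)\mathbb 1_{\{Y\ge y_n\}}/\nu_n,\qquad\nu_n=ky_ng(y_n)/\rho_n .$$
Since $n(\mathbb E\zeta)^2=O(\rho_n^2/n)\to0$, its log-characteristic function at $x$ is
$$n\mathbb E\psi(x\zeta)+o(1)=\int_0^k\psi\big(x\varphi(n/s)/\nu_n\big)\,ds+o(1),\qquad\varphi(t)=U(t)g(U(t)).$$

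If $\theta>1/2$, then $\nu_n=\varphi(n)$. Potter's bound and $|\psi(z)|\le\min(2|z|,z^2)$ justify dominated convergence to $\int_0^\infty\psi(xs^{-\theta})ds$.

If $\theta=1/2$, then $\varphi(n)/\nu_n\to0$ by Lemma 1(ii), so the integral over $(0,1)$ tends to zero. On $[1,k]$, the argument of $\psi$ tends to zero uniformly and its square has integral $x^2$. The limit is therefore $-x^2/2$. This completes the proof of (i).

*Step 4: proof of (ii).* Fix $t\in(1,1/(1-\gamma))$ and a unit vector $z\perp\beta$. Choose $n_j\to\infty$ such that, with $x_j=y_{n_j}$,
$$\rho_{n_j}\delta_{n_j}\ge4^j,\qquad x_{j+1}>tx_j,\qquad n_j\bar F(x_{j+1})\to0 .$$
The noise
$$\varepsilon=z\sum_{j\ge1}2^{-j}\bar F(x_j)^{-1/q}\mathbb 1_{\{x_j\le Y\le tx_j\}}$$
has a finite moment of order $q$. Take $n=n_j$. With probability tending to one, no response exceeds $x_{j+1}$. Moreover, $\bar Y/x_j\to1/(1-\gamma)>t$, and the number of responses in $[x_j,tx_j]$ is equivalent to $k(1-t^{-1/\gamma})$, both in probability.

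Hence $|z^tE_n|\ge C2^{-j}ky_n\bar F(y_n)^{-1/q}$ with probability tending to one, for some constant $C>0$. By the first equality in (6), $\rho_n|z^t\hat v(y_n)|/\|v(y_n)\|$ is then at least a constant times $2^j$. □

**Proof of Theorem 2.** Lemma 1(iii) gives
$$r_n=\frac{g(y_n)}{\sigma(y_n)}\,k^{\max(1,\theta_g)-\max(1/2,\theta_\sigma)+o(1)},\qquad\frac{g(y_n)}{\sigma(y_n)}=(n/k)^{\gamma(c-\kappa)+o(1)}. \tag{7}$$
Both exponents have positive limits because $\kappa<c$, so $r_n\to\infty$. Next,
$$r_n\frac{E_n}{D_n}=\frac{W_n+B_n/J_n}{D_n/I_n[yg]}.$$
By Lemmas 3–5, this is $O_P(1)$ and $D_n>0$ with probability tending to one. Expansion (2) then yields
$$r_n(\hat\beta-\beta-b_n)=\frac{PW_n}{D_n/I_n[yg]}+O_P(1/r_n)\xrightarrow{d}\frac{PW}S .$$
The bound on $b_n$ follows from Lemma 4.

The last claim is clear when $W$ is Gaussian. Otherwise, almost surely, $x^tPZ_j\ne0$ for some $j$. Given all the other variables, $\Gamma_j$ is uniform on $(\Gamma_{j-1},\Gamma_{j+1})$, with $\Gamma_0=0$. Since $x^tPW$ is strictly monotone in $\Gamma_j$, it has no atom. □

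**Proof of Theorem 3.** *Step 1: the normalizer.* Since $\hat PV_n=0$, (1) gives $\hat P\beta=-\hat PE_n/D_n$. Therefore $w_i\hat P(X_{(i)}-\bar X)=J_n\hat P\chi_i$, where
$$\chi_i=\frac{w_i(\varepsilon_{(i)}-\bar\varepsilon)-\pi_{n,i}E_n}{J_n}.$$
We claim that
$$\sum_i\|\chi_i-(a_{n,i}Z_i-\pi_{n,i}W_n)\|^2=o_P(1). \tag{8}$$
By (5), it suffices to bound four sums. The sums $\sum_ia_{n,i}^2\|R_{n,i}\|^2$, $\sum_ia_{n,i}^2\Delta_i^2$ and $\|\pi_n\|_2^2\|B_n/J_n\|^2$ are $o_P(1)$ by (5) and Lemmas 3 and 4. The fourth is $\sum_iw_i^2\|\bar\varepsilon-\mu_0\|^2/J_n^2$. By (5) and Lemma 4, $\|\bar\varepsilon-\mu_0\|^2=O_P(H_n[\sigma^2]/k^2)$, while $\sum_iw_i^2\le H_n[y^2]$. The fourth sum is therefore
$$O_P\Big(\frac{I_n[y^2]\,I_n[\sigma^2]}{k^2J_n^2}\Big)=O_P(k^{-1+o(1)}),$$
by Lemma 1(iii) and the inequality $\max(1,2\gamma)+\max(1,2\gamma\kappa)\le1+\max(1,2\theta_\sigma)$. This proves (8).

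Write $Z_i'=QPZ_i$, $W_n'=QPW_n$ and $W'=QPW$. Since $\hat P\to P$ and $\|V_n\|/D_n\to1$ in probability, (8) gives
$$(r_n\hat s_n)^2=S^{-2}\sum_i\|a_{n,i}Z_i'-\pi_{n,i}W_n'\|^2+o_P(1).$$
If $\theta_\sigma>1/2$, Lemmas 3 and 5 show that this sum converges in probability to
$$\mathcal V=\sum_i\|a_iZ_i'-\pi_iW'\|^2 .$$
If $\theta_\sigma\le1/2$, expand the square and use $\max_i|a_{n,i}|\to0$. The weak law of large numbers for weighted sums gives $\sum_ia_{n,i}^2\|Z_i'\|^2\to\tau^2\mathbb E\|Z_1'\|^2$. The vector $\sum_ia_{n,i}\pi_{n,i}Z_i'$ has a vanishing conditional second moment. The limit in this case is
$$\mathcal V=\tau^2\mathbb E\|Z_1'\|^2+\|\pi\|_2^2\|W'\|^2 .$$
In both cases, $\big(r_nQ(\hat\beta-\beta),\,r_n\hat s_n\big)\to(W',\sqrt{\mathcal V})/S$ in distribution.

*Step 2: $\mathcal V>0$ almost surely, and $T=\|W'\|/\sqrt{\mathcal V}$ has no atom.*

If $\theta_\sigma\le1/2$, then $\mathcal V>0$. Given $(\Gamma_i)$, $T$ is a strictly increasing function of $\|W'\|$, which is the norm of a non-zero Gaussian vector and has no atom.

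Now let $\theta_\sigma>1/2$. Condition on everything except $\Gamma_1$, which is then uniform on $(0,\Gamma_2)$. It suffices to show that $\mathcal V>0$ on this interval and that $T^2$ is a non-constant real-analytic function of $\Gamma_1$, since its level sets are then countable. Write $W'=a_1Z_1'+W''$, and recall that $Z_1'\neq0$ almost surely.

If $\theta_g\le1$, then $\pi=0$, $\mathcal V>0$ and
$$T^2=\frac{a_1^2\|Z_1'\|^2+2a_1\langle Z_1',W''\rangle+\|W''\|^2}{a_1^2\|Z_1'\|^2+\sum_{i\ge2}a_i^2\|Z_i'\|^2}.$$
This is non-constant unless $\langle Z_1',W''\rangle=0$. Almost surely, $Z_1'$ is a non-zero vector in the range of its own covariance matrix, so $\langle Z_1',Z_j'\rangle\ne0$ for some $j\ge2$. Conditioning on everything except $\Gamma_j$ shows that $\langle Z_1',W''\rangle\ne0$ almost surely.

If $\theta_g>1$, then $\mathcal V=0$ for some value of $\Gamma_1$ would force $Z_i'=(\pi_i/a_i)W'$ for all $i$. Since $\theta_g>\theta_\sigma$, this would give $Z_i'\to0$, an event of probability zero. So $T^2$ is a rational function of $\Gamma_1^{-\theta_\sigma}$ and $\Gamma_1^{-\theta_g}$ with a positive denominator. As $\Gamma_1\to0$, we have $\pi_1\to1$, $\|W'\|\sim a_1\|Z_1'\|$ and
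$$\sqrt{\mathcal V}\le\|a_1Z_1'-\pi_1W'\|+\Big(\sum_{i\ge2}a_i^2\|Z_i'\|^2\Big)^{1/2}+(1-\pi_1)\|W'\|=o(a_1).$$
Hence $T\to\infty$, and $T^2$ is non-constant.

*Step 3: subsampling.* We follow the argument of [15, 16]. Let $\Lambda$ be the distribution function of $T$, and $\hat\Lambda_n$ the empirical distribution function of the subsample ratios. Let $\Lambda_n^0$ be defined like $\hat\Lambda_n$, with $\beta$ in place of $\hat\beta$.

For each $x$, $\Lambda_n^0(x)$ is a U-statistic of degree $m$ whose kernel takes values in $[0,1]$. Its mean is $\mathbb P(T_m\le x)\to\Lambda(x)$, and its variance is at most $m/n\to0$.

For a subset $\mathcal I$, the two ratios differ by at most $r_m\|Q(\hat\beta-\beta)\|/(r_m\hat s_{\mathcal I})$. The numerator is $O_P(r_m/r_n)=o_P(1)$. The expected proportion of subsets with $r_m\hat s_{\mathcal I}\le\eta$ is $\mathbb P(r_m\hat s_m\le\eta)$, whose upper limit tends to zero with $\eta$ by Steps 1 and 2. As $\Lambda$ is continuous, it follows that $\sup_x|\hat\Lambda_n(x)-\Lambda(x)|\to0$ in probability.

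Finally, $T_n\le\hat q_{1-\alpha}$ if and only if $\hat\Lambda_n(T_n-)<1-\alpha$. The variable $\hat\Lambda_n(T_n-)=\Lambda(T_n)+o_P(1)$ is asymptotically uniform on $[0,1]$, which proves the coverage statement. Both $\hat q_{1-\alpha}$ and $r_n\hat s_n$ are tight, which gives the order of the radius. □

**Proof of Theorem 4.** Let $\mathbf V$ and $\mathbf E$ be the $p\times K$ matrices whose $j$th columns are $V_n$ and $E_n$ at the $j$th threshold. Let $\mathbf B=[\beta^{(1)},\dots,\beta^{(K)}]$. Then $\mathbf V=\mathbf B\mathbf D+\mathbf E$, where $\mathbf D_{lj}$ is $D_n$ computed with the link $g_l$ at the $j$th threshold. By Lemmas 1(i) and 3(i),
$$\mathbf D=ky_n\,\mathbf G\,(M+o_P(1)),\qquad\mathbf G=\operatorname{diag}(g_1(y_n),\dots,g_K(y_n)).$$
A non-trivial linear combination of $j$ distinct real powers has at most $j-1$ positive zeros. Hence every leading principal block of $M$ is invertible.

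Since $\omega$ is non-increasing and $t_j\le1$, Lemmas 4 and 5 apply at each threshold. They show that $\tilde{\mathbf E}=\mathbf E/(\sqrt k\,y_n\sigma(y_n))$ is tight and that
$$\tilde{\mathbf E}x=\sum_i\tilde a_iZ_i+o_P(1),\qquad\tilde a_i=\frac{\sigma_i\sum_jx_jw_i^{(j)}}{\sqrt k\,y_n\sigma(y_n)},$$
where $w_i^{(j)}$ are the weights at the $j$th threshold. Lemma 3(ii) gives $\max_i|\tilde a_i|\to0$. Expanding the square and applying Lemmas 1(i) and 2(i) to each term gives $\sum_i\tilde a_i^2\to\varsigma^2$. As in Lemma 5, $\tilde{\mathbf E}x\to\mathcal N(0,\varsigma^2\Sigma)$ in distribution. Moreover $\varsigma^2>0$, because the integrand is positive just below the largest $t_j$ with $x_j\ne0$.

The estimated subspace is the column space of $\mathbf V\mathbf D^{-1}=\mathbf B+\mathbf H$, where $\mathbf H=\mathbf E\mathbf D^{-1}$. Let $e_K$ be the last canonical vector of $\mathbb R^K$. Since $g_K(y_n)\mathbf G^{-1}\to e_Ke_K^t$,
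$$\sqrt k\,\frac{g_K(y_n)}{\sigma(y_n)}\,\mathbf H=\tilde{\mathbf E}\,(M^{-1}+o_P(1))\,g_K(y_n)\mathbf G^{-1}=\tilde{\mathbf E}x\,e_K^t+o_P(1).$$
The limit law of $\hat\Pi$ now follows from the expansion
$$\hat\Pi-\Pi=(\mathrm{Id}-\Pi)\mathbf H\mathbf B^t+\mathbf B\mathbf H^t(\mathrm{Id}-\Pi)+O(\|\mathbf H\|^2).$$

For $j<K$, multiply the first $j$ columns of $\mathbf V$ by the inverse of the leading $j\times j$ block of $\mathbf D$. The result is
$$[\beta^{(1)},\dots,\beta^{(j)}]+O_P\left(\frac{g_{j+1}(y_n)}{g_j(y_n)}+\frac{\sigma(y_n)}{\sqrt k\,g_j(y_n)}\right),$$
and the remainder tends to zero. Thus, for every $j\le K$, the projector onto the span of $\hat v^{(1)},\dots,\hat v^{(j)}$ converges in probability to the projector onto the span of $\beta^{(1)},\dots,\beta^{(j)}$. Taking the difference of two consecutive projectors gives $\cos^2(\hat v^{(j)},\beta^{(j)})\to1$. □
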